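\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}{\{0,1\}^L}
\newcommand{\bb}{\mathbf b}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\Eb}{\mathbb E_{\mathbf b}}
\newcommand{\Em}{\mathbb E_{m|\mathbf b}}
\newcommand{\Pavg}{\overline P_{\rm C}}
\newcommand{\Pw}{P^*_{\rm C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Random Access Codes Without Shared Randomness: Short Proofs of
Simplex-Code Optimality and Classical--Quantum Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
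An $(L,k)$ random access code (RAC) stores $L$ bits in $k$ bits so that any
one of them can be guessed later; a QRAC stores them in $k$ qubits. For codes
without shared randomness, Kondo \emph{et al.} characterized optimal RACs
geometrically and deduced that the simplex code is worst-case optimal for
$L=2^k-1$. Their deduction uses the minimax theorem and a cited result on
convex bodies. We replace it by a one-paragraph count of the tight constraints
at a vertex of a polytope. The count proves more: every $(L,k)$-RAC has
worst-case success probability at most $\max\{1/2,\,2^{k-1}/L\}$, and for
$k\ge2$ this is exact at both $L=2^k-1$ and $L=2^k-2$. We also give short,
self-contained proofs of their two geometric characterizations, of their
classical--quantum gaps for $(L,1)$ on average and $(2^k-1,k)$ in the worst
case (with $L\ge2$), and of their results for $(L,L-1)$. For the last family we
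prove the classical worst-case optimum $1-1/L$ without the conjecture that they
assumed.
\end{abstract}

\section{Introduction}

\begin{table*}[t]
\centering
\caption{The principal results of \cite{kondo} and the proofs given here. No
shared randomness is allowed, and $L\ge2$ in the last five rows.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Result & In \cite{kondo} & Here & Relation to the earlier proof\\
\midrule
Average characterization and bound & Thms.~5, 6 &
Thm.~\ref{thm:avg}, Cor.~\ref{cor:ball} & Same ideas, condensed\\
Worst-case characterization & Thm.~14 & Thm.~\ref{thm:worst} &
Same idea, condensed\\
$(L,1)$: average quantum gap & Thm.~11 & Thm.~\ref{thm:L1} &
Two measurement axes, no case analysis\\
$(2^k-1,k)$: classical worst-case optimum & Lem.~15, Thms.~16, 17 &
Thm.~\ref{thm:main}, Cor.~\ref{cor:simplex} &
Vertex count, stronger bound\\
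$(2^k-1,k)$: worst-case quantum gap & Thm.~19 & Cor.~\ref{cor:gap} &
Same quantum code\\
$(L,L-1)$: classical worst-case optimum & Cor.~22, Thm.~24 &
Thm.~\ref{thm:parity} & Conjecture removed\\
$(L,L-1)$: quantum code & Thm.~25 & Thm.~\ref{thm:LL1Q} &
One eigenspace, no case analysis\\
\bottomrule
\end{tabular}
\end{table*}

In a random access code (RAC), a sender compresses $L$ bits into $k$ bits
without knowing which input bit the receiver will want. If the message consists
of $k$ qubits, one speaks of a quantum random access code (QRAC). The notion
originates with Wiesner~\cite{wiesner} and Ambainis \emph{et al.}~\cite{antv}.
A code is judged by its success probability, either averaged over inputs and
queries or in the worst case. In everything below, both parties may use private
randomness, but they share neither randomness nor entanglement.

We first recall what is known. Classical and quantum codes obey a common
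entropy bound~\cite{antv,nayak}. A classical code can beat $1/2$ in the worst
case only if $L<2^k$~\cite{iwama}. At the largest such length, $L=2^k-1$, the
code of Liab{\o}tr{\o}~\cite{liabotro} achieves $\frac12+\frac1{2L}$. The
average-optimal $(L,1)$-RAC was determined in~\cite{almo}.
Suzuki~\cite{suzuki} constructed $(L,L-1)$-QRACs with success probability
$\frac12+\frac12\sqrt{1-1/L}$; see~\cite{tanjafar} for the optimality of this
value.

Kondo \emph{et al.}~\cite{kondo} expressed the optimal classical average and
worst-case success probabilities, $\Pavg(L,k)$ and $\Pw(L,k)$, as problems of
placing $2^k$ points in a cube. Their central optimality theorem is
\begin{equation}\label{eq:target}
\Pw(L,k)=\frac12+\frac1{2L}\qquad\text{for } L=2^k-1,
\end{equation}
which yields a classical--quantum gap for every $k\ge2$. The substance
of~\eqref{eq:target} is the upper bound. They pass from codes to a Hausdorff
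distance, and then, by the minimax theorem and support functions, to a cube
contained in a convex hull. After reducing to a nondegenerate simplex, they
invoke a result of Gordon, Litvak, Meyer and Pajor~\cite{glmp} on simplices and
symmetric convex bodies.

Later work has developed this framework. Liu~\cite{liu} rederives the cube
criterion and uses it asymptotically. Kondo and Maeda~\cite{km} give a simple
encoder attaining~\eqref{eq:target}, and refer to~\cite{kondo} for its
optimality. We know of no other published proof of the upper bound. For
$k=L-1$, the worst-case optimum in~\cite{kondo} rests on the conjecture that
deterministic decoders suffice \cite[Conjecture~20]{kondo}, and it is still
listed as conditional in~\cite{km}. Two questions therefore arise:
\begin{enumerate}
\item Can \eqref{eq:target} be proved directly from the definition of a RAC?
\item Can the conjecture be avoided when $k=L-1$?
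\end{enumerate}

We answer both affirmatively. Our contributions are the following.
\begin{enumerate}
\item We prove in one paragraph that $\Pw(L,k)\le\max\{1/2,\,2^{k-1}/L\}$
(Theorem~\ref{thm:main}). The proof needs no cube containment, no minimax or
separation theorem, and no discussion of degeneracy. It
gives~\eqref{eq:target}, the threshold of~\cite{iwama}, and the exact optimum
for $L=2^k-2$ with $k\ge2$ (Corollary~\ref{cor:simplex}).
\item We prove $\Pw(L,L-1)=1-1/L$ for all $L\ge2$, with randomized decoders
allowed (Theorem~\ref{thm:parity}).
\item For $L\ge2$, we give short proofs of the average $(L,1)$ quantum gap and
of the existence of the $(L,L-1)$-QRAC above (Theorems~\ref{thm:L1}
and~\ref{thm:LL1Q}).
\end{enumerate}
We also prove the two geometric characterizations for all $1\le k\le L$. For
these we claim only a shorter presentation of the ideas in~\cite{kondo}.
Table~\ref{tab:summary} matches the statements of the two papers. No proof below
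relies on a cited result.

Theorem~\ref{thm:main} has close relatives in convex geometry. It is known that
a simplex inside an $L$-dimensional cube must be dilated by a factor of at
least $L$ to cover the cube; see the survey by Nevskii and
Ukhalov~\cite{nevskii}. That polytopes with few vertices are far from symmetric
is due to Gluskin, Litvak and Tomczak-Jaegermann~\cite{glt}; see
also~\cite{gl}. We claim no novelty for this geometric phenomenon. Applying
those results to codes, however, requires the cube criterion in addition to
their own proofs. Our argument shares only its first step with that route,
namely testing a linear form on the input given by its signs. This step is the
easy half of the criterion in~\cite{kondo}, and Liu~\cite{liu} uses it to show
that the decoding observables are linearly independent.

\section{Definition}

Let $1\le k\le L$ and $[L]=\{0,\dots,L-1\}$. For an input $\bb\in\V$, we always
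write $\bx$ for its vector of signs, $x_i=(-1)^{b_i}$.

\subsection{Definitions of (Q)RACs}

\begin{definition}[QRACs and RACs]
An $(L,k)$-QRAC consists of density operators $\rho(\bb)$, $\bb\in\V$, and
Hermitian operators $O_i$ with $\|O_i\|\le1$, $i\in[L]$, on a space of
dimension $2^k$. Query $i$ is answered by the POVM
$E_i^a=\frac12(\mathbb I+(-1)^aO_i)$, $a\in\{0,1\}$. An $(L,k)$-RAC is a QRAC
in which all these operators are diagonal.
\end{definition}

Every two-outcome POVM has this form, so this is the model of~\cite{kondo}. In
a RAC, the diagonal of $\rho(\bb)$ is an arbitrary probability distribution on
messages $m\in[2^k]$. We write $\Em$ for expectation under it. The decoder is
an arbitrary list of $2^k$ vectors $\bv_m\in[-1,1]^L$, where
$v_{m,i}=(O_i)_{mm}$. Equivalently, it is the list of points
$\bs_m=(\mathbf 1-\bv_m)/2\in[0,1]^L$, where $s_{m,i}$ is the probability of
answering $1$ to query $i$ on message $m$.

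\subsection{Average and worst-case decoding success probabilities}

\begin{definition}
The success probability on input $\bb$ and query $i$ is
\[
p(\bb,i)=\tfrac12+\tfrac12\,x_i\tr\big(O_i\rho(\bb)\big).
\]
The average and worst-case success probabilities of a code are the mean and the
minimum of $p(\bb,i)$ over all $(\bb,i)$. Their maxima over $(L,k)$-RACs are
$\Pavg(L,k)$ and $\Pw(L,k)$.
\end{definition}

For a RAC, the definition reads
\begin{align}
2p(\bb,i)-1&=x_i\,\Em\, v_{m,i},\label{eq:bias}\\
1-p(\bb,i)&=\Em|s_{m,i}-b_i|=\big|\Em\, s_{m,i}-b_i\big|.\label{eq:error}
\end{align}
The last equality holds because $s_{m,i}-b_i$ does not change sign as $m$
varies. We write $\Eb$ for the mean over a uniform input.

\subsection{Distances}

We use the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ on $\mathbb R^L$. On
binary strings, the first gives the Hamming distance $d_{\rm H}$. For
$S\subset\V$, put $d_{\rm H}(\bb,S)=\min_{\bs\in S}d_{\rm H}(\bb,\bs)$.

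\section{Optimal random access codes}

For each criterion, we prove the geometric characterization and then turn to
particular families and their quantum counterparts. The main argument,
Theorem~\ref{thm:main}, uses only~\eqref{eq:bias} and can be read on its own.

\subsection{Average-Optimal $(L,k)$-RAC}

The quantity minimized in the first theorem is the directed Chamfer
dissimilarity used in~\cite{kondo}.

\begin{theorem}[{\cite[Theorem~5]{kondo}}]\label{thm:avg}
For $1\le k\le L$,
\[
\Pavg(L,k)=1-\min_{\substack{S\subset\V\\|S|=2^k}}
\frac1L\,\Eb\, d_{\rm H}(\bb,S).
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:error}, the average error is $\frac1L\Eb\Em\|\bs_m-\bb\|_1$. For a
fixed decoder, its least value is $\frac1L\Eb\min_m\|\bs_m-\bb\|_1$. Each norm
is affine in $\bs_m\in[0,1]^L$, so this is a concave function of the list
$(\bs_m)$. It is therefore minimized at a list of binary strings. Replacing
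repeated strings by unused ones does not increase it.
\end{proof}

Write $V_h=\sum_{l\le h}\binom Ll$ for the size of a Hamming ball. Exchanging
the sums over $h$ and $l$ in the positive terms of the next bound gives the
form stated in \cite[Theorem~6]{kondo}.

\begin{corollary}[\cite{kondo}]\label{cor:ball}
For $1\le k\le L$,
\[
\Pavg(L,k)\le1-\frac1L\sum_{h\ge0}\max\{0,\,1-2^{k-L}V_h\}.
\]
Any perfect code, or code of covering radius $1$, with $2^k$ words attains this
bound. In particular, Hamming codes give the optimum $1-\frac1{L+1}$ for
$(L,k)=(2^j-1,2^j-j-1)$, $j\ge2$, and single parity-check codes give the
optimum $1-\frac1{2L}$ for $k=L-1$.
\end{corollary}

\begin{proof}
Put $D=d_{\rm H}(\bb,S)$. Then $\Eb D=\sum_{h\ge0}\Pr(D>h)$, and the union
bound gives $\Pr(D\le h)\le\min\{1,2^{k-L}V_h\}$. For the codes named, the
balls of each radius $h$ around $S$ are disjoint or cover $\V$, so equality
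holds. Covering radius $1$ gives $\Eb D=1-2^{k-L}$, and hence the two values.
\end{proof}

The classical value in the next theorem is from~\cite{almo}, which also studies
qubit codes with orthogonal measurement axes. The gap for all $L\ge2$ is
\cite[Theorem~11]{kondo}, where it is obtained from a different code with four
tetrahedral axes. As in that proof, we compare the length of a vector with an
average of signed sums.

\begin{theorem}\label{thm:L1}
The repetition code attains
\[
\Pavg(L,1)=\frac12+\frac1{2L}\Eb\Big|\sum_ix_i\Big|
=\frac12+\frac1{2^L}\binom{L-1}{\lfloor L/2\rfloor}.
\]
For every $L\ge2$, an explicit $(L,1)$-QRAC has strictly larger average success
probability.
\end{theorem}

\begin{proof}
Write the average success probability as $\frac12+\frac{T}{2L}$, where
$T=\Eb\sum_ix_i\tr(O_i\rho(\bb))$.

\emph{Classical setting.} Since $\Eb\bx=\mathbf0$, the best encoder gives
\[
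T=\Eb\max\{\bx\cdot\bv_0,\,\bx\cdot\bv_1\}=\Eb|\bx\cdot\bw|,
\]
where $\bw=(\bv_0-\bv_1)/2\in[-1,1]^L$. This convex function of $\bw$ is
largest at a vertex. Every vertex gives $\Eb|\sum_ix_i|$, the value of the
repetition code $\bv_0=-\bv_1=\mathbf1$. For the closed form, put
$R=\sum_{i\ge1}x_i$. By symmetry,
\[
\frac1L\Eb\Big|\sum_ix_i\Big|
=\Eb\big[x_0\operatorname{sgn}(R+x_0)\big]=\Pr\big(R\in\{-1,0\}\big),
\]
which equals $2^{1-L}\binom{L-1}{\lfloor L/2\rfloor}$.

\emph{Quantum setting.} Split $[L]$ into two nonempty parts, and let $A$ and
$B$ be the sums of the $x_i$ over them. Use the Pauli observable $\mathtt X$ on
the first part and $\mathtt Z$ on the second. Send the state with Bloch vector
$(A,0,B)/\sqrt{A^2+B^2}$, or any state if $A=B=0$. Then
\begin{align*}
T=\Eb\sqrt{A^2+B^2}&>\Eb\max\{|A|,|B|\}\\
&=\Eb\frac{|A+B|+|A-B|}2=\Eb\Big|\sum_ix_i\Big|.
\end{align*}
The inequality is strict because $AB\ne0$ at $\bb=\mathbf0$. The last equality
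holds because both $A+B$ and $A-B$ are sums of $L$ independent uniform signs.
\end{proof}

\subsection{Worst-Case Optimal $(L,k)$-RAC}

For this criterion, the quantity to be minimized is a directed Hausdorff
distance.

\begin{theorem}[{\cite[Theorem~14]{kondo}}]\label{thm:worst}
For $1\le k\le L$,
\[
\Pw(L,k)=1-\min_{\substack{S\subset[0,1]^L\\|S|=2^k}}\,
\max_{\bb}\,\min_{\mathbf y\in\conv S}\|\mathbf y-\bb\|_\infty .
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:error}, the worst-case error is
$\max_{\bb}\|\Em\,\bs_m-\bb\|_\infty$. The encoder can make $\Em\,\bs_m$ any
point of $\conv\{\bs_m\}$, separately for each $\bb$, and does best by choosing
a nearest one. An optimal list $(\bs_m)$ exists by compactness. Replacing its
repeated points by new ones cannot shrink the convex hull.
\end{proof}

We now come to the main argument.

\begin{theorem}\label{thm:main}
For $1\le k\le L$,
\[
\Pw(L,k)\le\max\Big\{\frac12,\ \frac{2^{k-1}}L\Big\}.
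\]
\end{theorem}

\begin{proof}
Let a RAC have worst-case success probability $(1+\alpha)/2$ with $\alpha>0$.
Put $g_m(\bu)=1+\bu\cdot\bv_m$ and
\[
U=\{\bu\in\mathbb R^L: g_m(\bu)\ge0\text{ for all }m\in[2^k]\}.
\]
Given $\bu\in U$, take an input with $x_iu_i=-|u_i|$ for all $i$.
By~\eqref{eq:bias} we have $x_i\Em v_{m,i}\ge\alpha$, so
\[
0\le\Em\, g_m(\bu)\le1-\alpha\|\bu\|_1 .
\]
Thus $U$ is bounded, and $g_m(\bu)\le1+\|\bu\|_1\le1+1/\alpha$ on $U$. The
affine function $\sum_mg_m$ equals $2^k$ at $\mathbf0\in U$, so it is at least
$2^k$ at some vertex of $U$. At a vertex, at least $L$ of the $g_m$ vanish.
Hence
\[
2^k\le(2^k-L)\Big(1+\frac1\alpha\Big),
\]
which rearranges to $(1+\alpha)/2\le2^{k-1}/L$.
\end{proof}

\begin{remark}
The point used in the last step can be found without any theory of polytopes.
Start at $\mathbf0$. While fewer than $L$ of the $g_m$ vanish, there is a line
through the current point on which those that vanish stay zero. Follow it in a
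direction in which $\sum_mg_m$ does not decrease, until another $g_m$ first
reaches zero. This must happen because $U$ is bounded. At most $L$ moves are
needed.
\end{remark}

The bound is attained at the two largest lengths below $2^k$. Part~(i) of the
next corollary is \cite[Theorems~16 and~17]{kondo}. Its encoder is that
of~\cite{liabotro}, in the sampling form given in~\cite{km}. Part~(ii) adapts
this sampling rule.

\begin{corollary}\label{cor:simplex}
(i) If $L=2^k-1$, then $\Pw(L,k)=\frac12+\frac1{2L}$, attained by the simplex
code. (ii) If $L=2^k-2$ and $k\ge2$, then $\Pw(L,k)=\frac12+\frac1L$, attained
by the simplex code with one coordinate deleted.
\end{corollary}

\begin{proof}
Both values equal $2^{k-1}/L$, so by Theorem~\ref{thm:main} it suffices to
attain them. Label the messages by $m\in\mathbb F_2^k$ and the positions by
nonzero vectors of $\mathbb F_2^k$. The answer to query $z$ is
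$\langle m,z\rangle\in\mathbb F_2$.

(i) Choose a position $y$ uniformly, and send a uniform $m$ subject to
$\langle m,y\rangle=b_y$. Query $y$ is answered correctly. Any other $z$ is
linearly independent of $y$ and receives a uniform answer. So
$p(\bb,z)=\frac1L+\frac12(1-\frac1L)$ for all $\bb$ and $z$.

(ii) Delete a position $a$. The others form $L/2$ pairs $\{y,y+a\}$. Choose a
pair uniformly, and send a uniform $m$ among those that answer both of its
queries correctly. The pair is a basis of $\{0,a,y,y+a\}$, so such $m$ exist,
and every other position receives a uniform answer. So
$p(\bb,z)=\frac2L+\frac12(1-\frac2L)$.
\end{proof}

For example, the value $2/3$ found numerically in~\cite{kondo} for $(6,3)$ with
deterministic decoders is optimal among all decoders. Part~(i) gives the
worst-case separation, for which we use the quantum code of~\cite{kondo}
unchanged.

\begin{corollary}[{\cite[Theorem~19]{kondo}}]\label{cor:gap}
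For $L=2^k-1$, some $(L,k)$-QRAC has $p(\bb,i)=\frac12+\frac1{2\sqrt L}$ for
all $\bb$ and $i$. If $k\ge2$, this exceeds $\Pw(L,k)$.
\end{corollary}

\begin{proof}
Take an orthonormal basis consisting of $|\ast\rangle$ and $|i\rangle$,
$i\in[L]$. In the state
$\frac1{\sqrt2}|\ast\rangle+\frac1{\sqrt{2L}}\sum_ix_i|i\rangle$, the norm-one
observable $O_i=|\ast\rangle\langle i|+|i\rangle\langle\ast|$ has expectation
$x_i/\sqrt L$. Compare with Corollary~\ref{cor:simplex}(i).
\end{proof}

We turn to $k=L-1$. As in \cite[Corollary~22]{kondo}, we begin by summing the
errors over all queries. A parity count then replaces the assumption that the
decoder is deterministic.

\begin{theorem}\label{thm:parity}
For every $L\ge2$, $\Pw(L,L-1)=1-\frac1L$. A single RAC attains both this value
and the average optimum $1-\frac1{2L}$.
\end{theorem}

\begin{proof}
The protocol of~\cite{kondo} uses the $2^{L-1}$ strings of even parity as
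messages. An even input is sent as it is, and an odd input is sent with one
uniformly chosen bit flipped. The error is $0$ or $1/L$, respectively, which
gives both values. Average optimality is Corollary~\ref{cor:ball}.

For $L=2,3$, the worst-case upper bound is Theorem~\ref{thm:main}. Let $L\ge4$,
and suppose that every error is less than $1/L$. By~\eqref{eq:error},
\begin{equation}\label{eq:l1}
\Em\|\bs_m-\bb\|_1<1\quad\text{for all }\bb .
\end{equation}
Hence $r:=\max_{\bb}\min_m\|\bs_m-\bb\|_1<1$. Say that $m$ \emph{covers} $\bb$
if $\|\bs_m-\bb\|_1\le r$. Every string is covered. No message covers two
strings of equal parity, since these are at distance at least $2$. There are
$2^{L-1}$ messages and $2^{L-1}$ strings of each parity, so covering is a
bijection between the messages and each parity class.

Fix $\bb$ attaining the maximum $r$. Let $n$ be the message that covers it, and
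let $q$ be the probability of sending $n$ on input $\bb$. Every $m\ne n$ covers
another string of the same parity, so $\|\bs_m-\bb\|_1\ge2-r$.
Now~\eqref{eq:l1} gives
\[
1>qr+(1-q)(2-r)=1+(1-2q)(1-r),
\]
and so $q>1/2$. The message $n$ also covers a string of the opposite parity,
which is therefore at least as close to $\bs_n$ as $\bb$ is. This forces
$|s_{n,i}-b_i|\ge1/2$ for some $i$. By~\eqref{eq:error}, the error on $(\bb,i)$
is at least $q/2>1/4\ge1/L$, a contradiction.
\end{proof}

The last theorem is due to Suzuki~\cite{suzuki} and is reproved in
\cite[Theorem~25]{kondo}. Both proofs treat even and odd inputs separately.
Like Suzuki, we use the signed adjacency matrix of the hypercube. We work
inside its positive eigenspace, as Huang~\cite{huang} did for the sensitivity
conjecture, and this puts all inputs and queries on the same footing.

\begin{theorem}\label{thm:LL1Q}
For every $L\ge2$, some $(L,L-1)$-QRAC has
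$p(\bb,i)=\frac12+\frac12\sqrt{1-1/L}$ for all $\bb$ and $i$.
\end{theorem}

\begin{proof}
On $L$ qubits, the operators
$\gamma_i=\mathtt Z_0\cdots\mathtt Z_{i-1}\mathtt X_i$ are Hermitian, square to
$\mathbb I$, and anticommute pairwise. So $\Gamma=L^{-1/2}\sum_i\gamma_i$
satisfies $\Gamma^2=\mathbb I$. It is traceless, so its $+1$ eigenspace $W$ has
dimension $2^{L-1}$. We take $W$ as the message space and encode $\bb$ as
\[
|\psi(\bb)\rangle=\tfrac1{\sqrt2}(\mathbb I+\Gamma)|\bb\rangle\in W.
\]
This vector has squared amplitude $1/2$ on $\bb$ and $1/(2L)$ on each of its
$L$ neighbors. It is therefore a unit vector, and $\mathtt Z_i$ has expectation
$(1-1/L)x_i$ in it.

Consider any unit vector of $W$. Since
$\gamma_i\Gamma+\Gamma\gamma_i=2L^{-1/2}\mathbb I$, the expectation of
$\gamma_i$ in it is $L^{-1/2}$. Let $z$ be the expectation of $\mathtt Z_i$. We
apply the standard argument for anticommuting observables: the operator
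$z\mathtt Z_i+L^{-1/2}\gamma_i$ has expectation $z^2+1/L$ and square
$(z^2+1/L)\mathbb I$, so $z^2+1/L\le1$. Thus, if $\Pi$ is the orthogonal
projector onto $W$, the observable
\[
O_i=\frac{\Pi\,\mathtt Z_i\,\Pi}{\sqrt{1-1/L}}
\]
on $W$ has norm at most $1$. Its expectation in $|\psi(\bb)\rangle$ is
$\sqrt{1-1/L}\;x_i$, as required.
\end{proof}

\section{Conclusion}

Without shared randomness, worst-case optimality of the simplex code follows
from two observations. A positive bias bounds a polytope defined by the
decoder, and at least $L$ of its $2^k$ constraints are tight at a vertex. The
same count settles $L=2^k-2$ for $k\ge2$, and together with a parity count it
settles $k=L-1$. Deterministic decoders are thus worst-case optimal in all
three families. We have not settled whether they are optimal for every $(L,k)$,
as conjectured in~\cite{kondo}, and we have not revisited the computational
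results of that paper beyond the case $(6,3)$.

\end{document}
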